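# Uniform Coverage of Shrinkage Confidence Sets: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** I give one short proof that the joint and marginal shrinkage confidence sets of Plagborg-Møller (2016) have asymptotically exact uniform coverage, under two conditions that the original proof uses without stating. The shrinkage adjustment must vanish at infinity locally uniformly in the covariance matrix, and the test statistic must almost surely differ from its critical value in the normal limit model. Counterexamples show that neither condition can be dropped, so the result is false as printed. For the recommended estimator and joint band, I prove the result with no added condition. I also shorten the proof of the accompanying mean squared error bound.

**Keywords:** impulse response function, James-Stein estimator, portmanteau theorem, shrinkage, test inversion, uniform inference.

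## 1 Introduction

Regression estimates of an impulse response function (IRF) are often noisy, and shrinking them towards a smooth curve can make them more precise. Shrinkage complicates inference because its bias depends on the unknown IRF. Plagborg-Møller (2016), henceforth PM, handles this by inverting tests whose critical values are simulated from a normal model. His main result (Propositions 3 and 4) is that, for projection shrinkage estimators, three such confidence sets have limiting worst-case coverage equal to the nominal level.

In this paper I replace PM's proof with one three-step argument. The original extracts subsequences coordinate by coordinate and separates bounded from divergent local parameters. It then finds the limits of the statistic and the critical value in both cases, for each of the three sets. None of these six calculations is needed. After one point at infinity is added to the local parameter space, Fatou's lemma shows that strict acceptance and strict rejection are open sets. The portmanteau theorem then bounds the probabilities of both from below.

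The result cannot be proved exactly as printed, because it is false in that generality. PM's proof tacitly requires that a limit condition on the shrinkage function hold locally uniformly, and that the limiting statistic almost surely not tie with its critical value. I prove all three of PM's conclusions under these two conditions, and I show that dropping either one permits undercoverage. When only the first holds, the limiting coverage error is at most the largest tie probability.

For the estimator that PM recommends, I prove the printed conclusion for his joint band with no added condition. For the marginal sets it suffices that the admissible covariance matrices avoid one hyperplane. On that hyperplane, coverage can fail.

**Literature.** Reducing uniformity to drifting sequences, with local parameters that may be infinite, is the method of Andrews & Guggenberger (2010), Andrews, Cheng & Guggenberger (2011), and McCloskey (2015), on which PM builds. I use this idea but none of their theorems.

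Working with the rank of a statistic in its simulated distribution is familiar from the bootstrap, cf. Beran (1987). Cavaliere & Georgiev (2020) prove validity of such ranks when the limiting distribution function is random and continuous, using weak convergence of random measures. My argument needs only ordinary weak convergence and allows atoms. The device of adding a small constant to a conditional critical value is taken from Andrews & Mikusheva (2016, Thm. 1), who impose Lipschitz conditions. Fry (2026) uses it to handle an atom at the critical value in a different problem.

PM's mean squared error (MSE) bound extends Oman (1982) and Hansen (2016). I apply Stein's (1981) identity directly to the positive-part estimator, as Tibshirani & Rosset (2019) do for spherical covariance. A tangent line inequality then gives PM's bound for general covariance.

**Outline.** Section 2 writes the confidence sets in a common form. Section 3 states the coverage results and counterexamples, and Section 4 the MSE bound. Section 5 lists open questions. Appendix A collects notation and standard facts, and Appendix B contains the proofs.

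## 2 Overview

This section first recalls PM's estimators and confidence sets. It then expresses the three coverage events by one formula.

### 2.1 Projection shrinkage estimators

Let $\hat\beta$ estimate the IRF $\beta\in\mathbb R^n$ from a sample of size $T$, and let $\hat\Sigma$ estimate its asymptotic variance.

**Assumption 1.** *The law of the data is indexed by $(\beta,\Sigma,\gamma)\in\mathbb R^n\times\mathcal S\times\Gamma$, with $\mathcal S\subset\mathbb S^n_+$ compact. Along every subsequence of sample sizes and every parameter sequence $(\beta_T,\Sigma_T,\gamma_T)$,*
$$\sqrt T\,\hat\Sigma^{-1/2}(\hat\beta-\beta_T)\xrightarrow{d}N(0,I_n),\qquad \hat\Sigma-\Sigma_T\xrightarrow{p}0 .$$

This is PM's Assumption 2, except that he takes $\mathcal S$ to consist of all matrices with eigenvalues in a fixed interval $[\underline c,\bar c]$. The probability that $\hat\Sigma$ is singular vanishes uniformly, so I take $\hat\Sigma\in\mathbb S^n_+$.

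Fix an orthogonal projection matrix $P\ne0$ and a function $f$. (The case $P=0$ is obtained by setting $f=0$.) Define
$$d(\eta,\Sigma)=f(\|P\eta\|^2,\Sigma)P\eta,\qquad \hat\theta(\eta,\Sigma)=\eta-d(\eta,\Sigma),\qquad \hat\beta_P=T^{-1/2}\,\hat\theta(\sqrt T\hat\beta,\hat\Sigma).$$

**Assumption 2.** *$f\colon\mathbb R_+\times\mathbb S^n_+\to\mathbb R$ is continuous, and $af(a^2,\Sigma)\to0$ as $a\to\infty$, uniformly for $\Sigma$ in compact subsets of $\mathbb S^n_+$.*

PM's Assumption 3 states this limit for each fixed $\Sigma$, but his proof applies it at the moving argument $\hat\Sigma$. His recommended choice, called optimal projection shrinkage, satisfies the uniform version:
$$f(a,\Sigma)=\min\{\operatorname{tr}(P\Sigma)/a,\,1\}. \tag{1}$$

### 2.2 Confidence sets

Fix $\alpha\in(0,1)$ and $\delta\in[0,\alpha]$. Put $p=(1-\alpha)/(1-\delta)$ and $c=\Phi^{-1}(1-\delta/2)$, so that $c=\infty$ if $\delta=0$. Quantiles below are taken over a simulation draw $Z$, with the data held fixed.

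**Joint set.** Let $\delta=0$ and $Z\sim N(0,I_n)$, and let $g\colon\mathbb R^n\times\mathbb S_+^n\to\mathbb R_+$ be continuous. The set contains $\beta$ if $g(\sqrt T(\hat\beta_P-\beta),\hat\Sigma)$ is at most the $p$ quantile of
$$g\big(\hat\theta(\sqrt T\beta+\hat\Sigma^{1/2}Z,\hat\Sigma)-\sqrt T\beta,\ \hat\Sigma\big).$$
PM's joint band uses $g(y,\Sigma)=\max_j|y_j|/\sqrt{\Sigma_{jj}}$.

**Marginal sets.** The target is $s'\beta$ for some $s\neq0$. Let $Z$ be a scalar standard normal variable conditioned on $|Z|<c$. Put $\hat\sigma^2=s'\hat\Sigma s$, $\hat\zeta=\hat\Sigma s/\hat\sigma^2$, and $\theta_\mu=\sqrt T\{\hat\zeta\mu+(I_n-\hat\zeta s')\hat\beta\}$. The set contains $\mu$ if $\sqrt T|s'\hat\beta-\mu|\le\hat\sigma c$ and $T(s'\hat\beta_P-\mu)^2$ is at most the $p$ quantile of
$$\{s'\hat\theta(\theta_\mu+\hat\zeta\hat\sigma Z,\hat\Sigma)-\sqrt T\mu\}^2 .$$

For any one of these sets, let $CP_T(\beta,\Sigma,\gamma)$ be its coverage probability. PM's claim is that
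$$\liminf_{T\to\infty}\ \inf_{\beta,\Sigma,\gamma}CP_T(\beta,\Sigma,\gamma)=1-\alpha. \tag{2}$$
His equations (14), (15), and (16) assert (2) for the joint set, the marginal set with $\delta=0$, and the marginal set with general $\delta$, respectively.

### 2.3 A common representation

Given an estimation error $x\in\mathbb R^n$ and a matrix $\Sigma\in\mathbb S_+^n$, define $z$ and $B=B(\Sigma)$ by
$$\text{joint:}\quad z=\Sigma^{-1/2}x,\ \ B=\Sigma^{1/2};\qquad\quad \text{marginal:}\quad z=\frac{s'x}{\sqrt{s'\Sigma s}},\ \ B=\frac{\Sigma s}{\sqrt{s'\Sigma s}} .$$
In the marginal case, also set $g(y,\Sigma)=(s'y)^2$. Write $\nu=x-Bz$ and $\omega=(\nu,h,\Sigma)$, where $h\in\operatorname{span}(P)$. Define
$$S(z,\omega)=g\big(\nu+Bz-d(h+\nu+Bz,\Sigma),\ \Sigma\big), \tag{3}$$
and let $q(\omega)$ be the $p$ quantile of $S(Z,\omega)$.

Let $(\hat z,\hat\omega)$ be computed from $x=\sqrt T(\hat\beta-\beta)$, $h=\sqrt TP\beta$, and $\hat\Sigma$. The function $d$ depends on $\eta$ only through $P\eta$, and in the marginal case $\theta_{s'\beta}=\sqrt T\beta+\nu$. Hence, at the true parameter, the observed statistic is $S(\hat z,\hat\omega)$ and the simulated statistic is $S(Z,\hat\omega)$. Each set therefore covers the truth exactly when
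$$\|\hat z\|\le c\quad\text{and}\quad S(\hat z,\hat\omega)\le q(\hat\omega). \tag{4}$$

## 3 Confidence sets

I first state the coverage result for general shrinkage functions. I then specialize to optimal projection shrinkage and show what can go wrong without the two added conditions.

### 3.1 Asymptotic uniform coverage

Let $\mathcal H=\operatorname{span}(P)\cup\{\infty\}$ be the one-point compactification, in which $h_k\to\infty$ means $\|h_k\|\to\infty$. At $h=\infty$, define $S$ by deleting the term $d$ from (3).

The *normal model* at $(h,\Sigma)\in\mathcal H\times\mathcal S$ computes $(z,\omega)$ from $x\sim N(0,\Sigma)$, $h$, and $\Sigma$. Denote its probabilities by $\operatorname{Prob}_{h,\Sigma}$, and define the tie probabilities
$$\Delta(h,\Sigma)=\operatorname{Prob}_{h,\Sigma}\big(\|z\|<c,\ S(z,\omega)=q(\omega)\big),\qquad \bar\Delta=\sup_{\mathcal H\times\mathcal S}\Delta(h,\Sigma).$$

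**Proposition 1.** *Let Assumptions 1 and 2 hold, and consider any of the sets in Section 2.2.*

*(a) We have*
$$\limsup_{T\to\infty}\ \sup_{\beta,\Sigma,\gamma}\big|CP_T(\beta,\Sigma,\gamma)-(1-\alpha)\big|\le\bar\Delta .$$
*In particular, (2) holds if $\bar\Delta=0$.*

*(b) Whatever the value of $\bar\Delta$, raising the simulated critical value by a fixed $\varepsilon>0$ gives a set whose worst-case coverage has limit inferior at least $1-\alpha$.*

The condition $\bar\Delta=0$ is what PM uses when he passes from convergence in distribution to convergence of coverage probabilities. It permits atoms away from the critical value. Under this condition, part (a) gives more than (2), since the best-case coverage also tends to $1-\alpha$.

### 3.2 Optimal projection shrinkage

The estimator (1) sets $P\hat\beta_P=0$ with positive probability in the normal model, so ties can occur, for example when $P=I_n$. The next result includes such cases, which PM's argument does not reach.

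**Proposition 2.** *Let Assumption 1 hold, and let $f$ be given by (1). Then (2) holds:*

*(a) for the joint band with $g(y,\Sigma)=\max_j|y_j|/\sqrt{\Sigma_{jj}}$, for every $P$;*

*(b) for the marginal sets with any $\delta\in[0,\alpha]$, provided that either $Ps=s$, or $s'(I_n-P)\Sigma s\ne0$ for all $\Sigma\in\mathcal S$.*

### 3.3 Counterexamples

The printed equality (2) already fails for $g\equiv0$, where coverage is one. More importantly, the printed assumptions allow undercoverage.

**Proposition 3.** *Let $\alpha\le1/2$ and $\delta=0$. In each setting below, there is a model satisfying PM's Assumptions 2 and 3 in which $\limsup_T CP_T<1-1.25\alpha$ at a fixed parameter value.*

*(a) The marginal set for the impact response under optimal shrinkage towards a constant IRF, with $n=2$. Here Assumption 2 above holds.*

*(b) The joint and marginal sets with $n=1$, $g(y,\Sigma)=y^2$, and a suitable $f$. Here $\bar\Delta=0$.*

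In part (a), the statistic is flat over a range of $z$ at the true $\Sigma$. An arbitrarily small error in $\hat\Sigma$ tilts the flat part, and the direction of the tilt may depend on the data. Proposition 1(b) repairs this failure.

## 4 Mean squared error

PM's risk bound also has a short proof. For $\tau\ge0$, define
$$\hat\beta_P(\tau)=\hat\beta-\min\Big\{\frac{\tau}{T\|P\hat\beta\|^2},\,1\Big\}P\hat\beta .$$
Let $t$ and $\rho$ be the trace and the largest eigenvalue of $\Sigma_P=P\Sigma P$.

**Proposition 4** (Oman, 1982; Hansen, 2016; PM, Prop. 2). *Suppose that $\sqrt T(\hat\beta-\beta_T)\xrightarrow{d}N(0,\Sigma)$ with $\Sigma\in\mathbb S^n_+$, that $\sqrt TP\beta_T\to h\in\mathbb R^n$, and that $0\le\hat\tau\xrightarrow{p}\tau\le2(t-2\rho)$. If $T\|\hat\beta-\beta_T\|^2+\hat\tau$ is uniformly integrable, then*
$$\lim_{T\to\infty}E\big(T\|\hat\beta_P(\hat\tau)-\beta_T\|^2\big)\le\operatorname{tr}(\Sigma)-\tau\,\frac{2(t-2\rho)-\tau}{t+\|h\|^2}.$$

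PM's displayed restriction on $\tau$ has $\Sigma$ in place of $\Sigma_P$. His discussion and proof use $\Sigma_P$, and I follow them. My proof avoids his comparison between the positive-part and untruncated estimators.

## 5 Topics for future research

Two questions remain open here. Proposition 3(a) uses an artificial covariance estimator, and I do not know how large the distortion is for standard heteroskedasticity and autocorrelation consistent estimators. I have also not addressed PM's conjecture that uniform coverage extends beyond projection shrinkage.

## A Technical appendix

### A.1 Notation

$\mathbb S^n_+$ is the set of symmetric positive definite $n\times n$ matrices, and $\Phi$ is the standard normal distribution function. The $p$ quantile of a distribution function $F$ is $F^{-1}(p)=\inf\{y:F(y)\ge p\}$. Thus $y<F^{-1}(p)$ if and only if $F(y)<p$. With probabilities taken over $Z$ only, define
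$$F_\omega(y)=\operatorname{Prob}\big(S(Z,\omega)\le y\big),\qquad r(z,\omega)=\operatorname{Prob}\big(S(Z,\omega)<S(z,\omega)\big).$$

### A.2 Standard results

Besides the continuous mapping theorem and the basic theorems of integration, I use three facts. Proposition 1 needs only the first.

1. *Portmanteau theorem.* If $X_T\xrightarrow{d}X$ in a metric space and $O$ is open, then $\liminf_T\operatorname{Prob}(X_T\in O)\ge\operatorname{Prob}(X\in O)$.
2. A nonconstant rational function takes any given value only on a Lebesgue null set.
3. *Stein's (1981) identity.* If $N\sim N(0,I_n)$ and $\psi\colon\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $E[N'\psi(N)]=E[\operatorname{tr}\nabla\psi(N)]$.

## B Proofs

### B.1 Proof of Proposition 1

For $\varepsilon\ge0$, define the following sets of pairs $(z,\omega)$:
$$A_\varepsilon=\{\|z\|<c,\ S(z,\omega)<q(\omega)+\varepsilon\},\qquad R=\{\|z\|>c\}\cup\{S(z,\omega)>q(\omega)\}.$$
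By (4), the truth is covered on $A_0$ and is not covered on $R$.

**Step 1: The sets are open.** The function $S$ is jointly continuous. At $h=\infty$ this follows from Assumption 2, because $\|d(\eta,\Sigma)\|=a|f(a^2,\Sigma)|$ with $a=\|P\eta\|$. A strict inequality between continuous functions persists under small perturbations. By Fatou's lemma, therefore, $r(z,\omega)$ and $1-F_\omega(S(z,\omega)-\varepsilon)$ are lower semicontinuous in $(z,\omega)$. Openness now follows from
$$A_\varepsilon=\{\|z\|<c,\ F_\omega(S(z,\omega)-\varepsilon)<p\},\qquad R=\{\|z\|>c\}\cup\{r(z,\omega)>p\}. \tag{5}$$

The definition of a quantile gives the first identity, and it shows that $r>p$ implies $S>q$. For the converse, let $\|z\|\le c$ and $S(z,\omega)>q(\omega)$. The support of $Z$ is connected, and it contains both $z$ and a point where $S(\cdot,\omega)\le q(\omega)$. It therefore meets the open set where $q(\omega)<S(\cdot,\omega)<S(z,\omega)$. Hence $r(z,\omega)>F_\omega(q(\omega))\ge p$.

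**Step 2: The normal model.** Here $z$ is standard normal. It is independent of $\omega$, since $(z,\nu)$ is Gaussian and $E(\nu z')=E(xz')-B=0$. Given $\omega$ and the event $\|z\|<c$, which has probability $1-\delta$, the variable $z$ has the law of $Z$. By the definition of $q$,
$$\operatorname{Prob}_{h,\Sigma}(A_0)\le(1-\delta)p=1-\alpha,\qquad \operatorname{Prob}_{h,\Sigma}(R)\le\delta+(1-\delta)(1-p)=\alpha .$$
The two probabilities sum to $1-\Delta(h,\Sigma)$, so each is within $\Delta(h,\Sigma)$ of its upper bound. Likewise, $\operatorname{Prob}_{h,\Sigma}(A_\varepsilon)\ge(1-\delta)p=1-\alpha$ for $\varepsilon>0$.

**Step 3: The limit.** Choose sample sizes and parameters along which the limit superior in (a) is attained. By compactness, pass to a subsequence with $(\sqrt TP\beta_T,\Sigma_T)\to(h,\Sigma)\in\mathcal H\times\mathcal S$. By Assumption 1 and the continuous mapping theorem, $(\hat z,\hat\omega)$ converges in distribution to the pair $(z,\omega)$ of the normal model at $(h,\Sigma)$. The portmanteau theorem, applied to $A_0$ and $R$, gives
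$$\liminf CP_T\ge1-\alpha-\Delta(h,\Sigma),\qquad\liminf\,(1-CP_T)\ge\alpha-\Delta(h,\Sigma). \tag{6}$$
This proves (a). For (b), start from a sequence attaining the limit inferior of the worst-case coverage, and use $A_\varepsilon$ in place of $A_0$. $\square$

### B.2 Proof of Proposition 2

Write $x=\nu+Bz$ and $e=x-d(h+x,\Sigma)$. In case (a), $S=\max_j|\ell_j|$, where $\ell_j=s_j'e/\sqrt{\Sigma_{jj}}$ and the $s_j$ are the unit vectors. In case (b), $S=\ell_1^2$, where $\ell_1=s_1'e$ and $s_1=s$. Call the index $j$ *flat* if $Ps_j=s_j$.

**Step 1: Locating the atoms.** Let $O$ be the open set of $(z,\omega)$ with $h\neq\infty$ and $\|h+Px\|^2<\operatorname{tr}(P\Sigma)$. Then
$$e=(I_n-P)x-h\ \text{ on }O,\qquad e=x-\operatorname{tr}(P\Sigma)\frac{h+Px}{\|h+Px\|^2}\ \text{ off }O,$$
with $e=x$ when $h=\infty$. Fix $\omega$ with $\Sigma\in\mathcal S$. Each formula makes $s_j'e$ a rational function of $z$.

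Under the second formula this function is nonconstant. To see this, take $(z_0,\omega)\notin O$ and a direction $v$ with $s_j'Bv\ne0$. Along $z_0+\lambda v$, the vector $h+Px$ is constant or diverges, so the function equals $\lambda s_j'Bv$ plus a term that stays bounded as $\lambda\to\infty$.

Under the first formula the function is affine with slope $s_j'(I_n-P)B$. This slope is nonzero unless $j$ is flat: in case (a) because $B$ is invertible, and in case (b) by hypothesis.

Consequently, $S(Z,\omega)$ has no atoms if $h=\infty$ or if no index is flat. In the latter situation $\bar\Delta=0$, and Proposition 1 finishes the proof.

**Step 2: The remaining ties are stable.** Suppose some index is flat. Let $O'\subset O$ be the open set on which the largest flat $|\ell_j|$ strictly exceeds every non-flat $|\ell_j|$. On $O'$, the statistic $S$ depends only on $\omega$. Off $O'$, Step 1 shows that $S(\cdot,\omega)$ takes any given value only on a null set when $\Sigma\in\mathcal S$.

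Draw $(z,\omega)$ from the normal model and $Z$ independently. Almost surely, either $S(Z,\omega)\neq S(z,\omega)$, or both $(z,\omega)$ and $(Z,\omega)$ lie in $O'$. In either case, the indicator of $S(Z,\omega)<S(z,\omega)$ is unchanged by small perturbations of $(z,\omega)$. By Fubini's theorem and dominated convergence, $r$ is almost surely continuous at $(z,\omega)$.

It follows that $A'=\{\|z\|<c,\ r(z,\omega)<p\}$ has the same probability in the normal model as its interior. This probability is at least $(1-\delta)p=1-\alpha$. Indeed, if $V$ is uniform on $(0,1)$, then $F^{-1}(V)$ has distribution function $F$ and satisfies $F(F^{-1}(V)-)\le V$.

The truth is covered on $A'$, because $S>q$ implies $r\ge p$. Step 3 of Appendix B.1, applied to the interior of $A'$, gives "$\ge$" in (2). Finally, a fixed $\beta$ with $P\beta\ne0$ has limit $h=\infty$, where $\Delta=0$. By (6) its coverage tends to $1-\alpha$, which gives equality. $\square$

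### B.3 Proof of Proposition 3

Let $u\sim N(0,1)$, so that $\Phi(|u|)$ is uniform on $(1/2,1)$. Let $K>1$ be a large constant. By (5), coverage fails whenever $r(\hat z,\hat\omega)>1-\alpha$.

**Part (a).** Let $m\sim N(0,K^2)$ be independent of $u$, and set
$$s=\begin{pmatrix}1\\0\end{pmatrix},\qquad P=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \Sigma(\epsilon)=\begin{pmatrix}1&2\epsilon-1\\2\epsilon-1&4K^2+1-4\epsilon\end{pmatrix}.$$
Choose eigenvalue bounds such that $\Sigma(0)\in\mathcal S$. When $\Sigma=\Sigma(0)$, let
$$\sqrt T(\hat\beta-\beta)=(u,\,2m-u)'\sim N(0,\Sigma(0)),\qquad \hat\Sigma=\Sigma(\epsilon),\qquad \epsilon=\operatorname{sign}(um)/T .$$
At every other $\Sigma$, let $\sqrt T(\hat\beta-\beta)\sim N(0,\Sigma)$ and $\hat\Sigma=\Sigma$. Assumption 1 holds.

Take $\beta=0$, $\Sigma=\Sigma(0)$, and $T\ge2$. Then $\hat z=u$ and
$$\nu+BZ=(Z,\,2m^*-Z)',\qquad m^*=m+\epsilon(Z-u).$$
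We have $\|P(\nu+BZ)\|^2=2(Z-m^*)^2$ and $\operatorname{tr}(P\hat\Sigma)=2K^2+2-4\epsilon\ge2K^2$. Thus $S(Z,\hat\omega)=(m^*)^2$ whenever $|Z-m^*|\le K$.

Consider the event on which $|u|\le K/20$ and $K/(10T)<|m|\le0.9K$. For every $|Z|\le K/20$, including $Z=u$, we have $|m^*-m|\le K/(10T)$. Hence $|Z-m^*|\le K$, and $m^*$ has the sign of $m$. Therefore
$$\sqrt{S(Z,\hat\omega)}=|m|+\frac{\operatorname{sign}(u)Z-|u|}{T}.$$
On this event, $r(\hat z,\hat\omega)\ge\Phi(|u|)-\kappa$, where $\kappa=\Phi(-K/20)$. Since $|u|\le K/20$ means $\Phi(|u|)\le1-\kappa$,
$$\liminf_T\,(1-CP_T)\ge\operatorname{Prob}(|m|\le0.9K)\,\operatorname{Prob}\big(1-\alpha+\kappa<\Phi(|u|)\le1-\kappa\big)\ge0.63\cdot2(\alpha-2\kappa).$$
This exceeds $1.25\alpha$ for large $K$.

**Part (b).** Let $n=P=s=1$, so that the joint and marginal sets coincide. Take $\mathcal S=\{1\}$ and
$$f(a,\Sigma)=\frac{2K(\Sigma-1)}{1+a(\Sigma-1)^2}.$$
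This function is continuous, and $af(a^2,\Sigma)\to0$ for every fixed $\Sigma>0$. Since $f(\cdot,1)=0$, we have $\bar\Delta=0$. For $T\ge2$, let $\sqrt T(\hat\beta-\beta)=u$ and $\hat\Sigma=1-\operatorname{sign}(u)/\sqrt T$. Assumption 1 holds.

Take $\beta=1$ and fix $u\neq0$. Then $d(\sqrt T+y,\hat\Sigma)\to-K\operatorname{sign}(u)$ uniformly for bounded $y$. Hence
$$S(\hat z,\hat\omega)\to(|u|+K)^2,\qquad S(Z,\hat\omega)\to(\operatorname{sign}(u)Z+K)^2 .$$
Fatou's lemma gives $\liminf_T r(\hat z,\hat\omega)\ge\Phi(|u|)-\Phi(-2K)$. A second application, over $u$, gives $\liminf_T(1-CP_T)\ge2\{\alpha-\Phi(-2K)\}$. This exceeds $1.25\alpha$ for large $K$. $\square$

### B.4 Proof of Proposition 4

Let $D_\tau(y)=\tau y/\max\{\tau,\|y\|^2\}$, with $D_0=0$. This function is continuous in $(y,\tau)$ and satisfies $\|D_\tau\|\le\sqrt\tau$. Moreover,
$$\sqrt T(\hat\beta_P(\hat\tau)-\beta_T)=\sqrt T(\hat\beta-\beta_T)-D_{\hat\tau}(\sqrt TP\hat\beta).$$
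By continuous mapping and uniform integrability, the MSE converges to $E\|U-D_\tau(Y)\|^2$, where $U\sim N(0,\Sigma)$ and $Y=h+PU$. The case $\tau=0$ is now immediate.

For $\tau>0$, the map $D_\tau$ is Lipschitz and $PD_\tau(Y)=D_\tau(Y)$. Stein's identity gives
$$E\|U-D_\tau(Y)\|^2=\operatorname{tr}(\Sigma)-E(G),\qquad G=2\operatorname{tr}\{\Sigma_P\nabla D_\tau(Y)\}-\|D_\tau(Y)\|^2 .$$
Put $W=\|Y\|^2$, $b=E(W)=t+\|h\|^2$, and $k=\tau\{2(t-2\rho)-\tau\}$. Then $0\le k\le t^2\le tb$, $\tau\le2b$, and $W\ne\tau$ almost surely.

If $W>\tau$, the tangent line to $1/W$ at $b$ gives
$$G=\frac{2\tau t-\tau^2}{W}-\frac{4\tau\,Y'\Sigma_PY}{W^2}\ge\frac kW\ge\frac kb\Big(2-\frac Wb\Big).$$
If $W<\tau$, then
$$G=2t-W\ge t\Big(2-\frac Wb\Big)\ge\frac kb\Big(2-\frac Wb\Big).$$
Taking expectations yields $E(G)\ge k/b$. $\square$
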